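# How many candidate hyperplanes are needed to detect most cases of point separation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazakevičiūtė and Olivo showed that separation of $n$ labelled points in dimension $k$ can be checked on $2\binom{n}{k-1}$ candidate vectors that do not depend on the labels. We ask how far this set can be reduced if a proportion $\delta$ of the separable labellings may be missed. Let the points be in general position, with $n\ge4k$ and $k\to\infty$. If $\delta=k^{-1+\varepsilon}$ with fixed $\varepsilon\in(0,1)$, the set can be reduced by a factor superpolynomial in $k$, for every configuration. If $\delta=O(1/k)$, an example allows only a polynomial factor. The main tool is a lower bound on the number of vertices of almost every bounded cell of a simple hyperplane arrangement.

*Keywords:* Point separation; Logistic regression; Hyperplane arrangements

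## 1. Introduction

Albert and Anderson (1984) showed that the maximum-likelihood estimate in logistic regression breaks down when a hyperplane separates the two groups of observations. Kazakevičiūtė and Olivo (2017) studied this event for $n$ Hilbert space-valued covariates projected on a $k$-dimensional subspace. Their Theorem 1 reduces the search for a separating vector to a finite set $S$, formed by the normals of the hyperplanes through the origin and $k-1$ sample points. They suggested using it to speed up tests for separation. Since $S$ is very large, one would like to examine only a part of it, in the spirit of the approximate algorithms of Christmann and Rousseeuw (2001).

Geometrically, the separable labellings are the cells of a hyperplane arrangement, and the elements of $S$ are its vertices. The task is thus to touch most cells with few vertices. The closest earlier work we know is Bose et al. (2013), which corresponds to $k=3$ with no cell missed. They proved that $n^2/6+2n$ vertices suffice for a simple arrangement of $n$ lines, and that the arrangements of Füredi and Palásti (1984) need about $n^2/6$.

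In higher dimensions, the *mean* number of vertices of a cell has been known since Cover and Efron (1967); see also Hug and Schneider (2016) and Godland et al. (2020). It is exponential in $k$, but this does not exclude that most cells are small. Simplices, the smallest cells, can be bounded by an edge count that is classical for lines (Grünbaum, 1972). We know of no earlier result, valid for all configurations, which excludes that most cells have polynomially many vertices.

This paper makes two contributions, both for $n\ge 4k$ points in general position. First, we prove that for each fixed $A$, at most a proportion $k^{-1+o(1)}$ of the separable labellings are separated by at most $k^A$ elements of $S$. Hence a superpolynomially small random part of $S$ detects almost all separable labellings. Second, we construct configurations for which no such reduction is possible when only a proportion $O(1/k)$ may be missed. Together, the results determine the critical exponent of the permitted proportion. The proofs are in Appendix A.

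## 2. Logistic model and candidate vectors

Let $E$ be a separable Hilbert space. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in E\times\{-1,1\}$, where
$$\mathsf P(Y=1\mid X)=\frac1{1+\mathrm e^{-\langle\theta_0,X\rangle}}.$$
Fix a subspace $E_k$ of dimension $k$, with $2\le k\le n$, and let $x_i$ be the projection of $X_i$ on $E_k$.

The points $x_1,\dots,x_n$ are in *general position* if any $k$ of them are linearly independent. This holds almost surely under assumption (FR) of Kazakevičiūtė and Olivo (2017), which says that $\mathsf P(\langle\theta,X\rangle=0)=0$ for all $\theta\ne0$. From now on the $x_i$ are fixed and in general position.

A nonzero $a\in E_k$ *separates* the labelling $y\in\{-1,1\}^n$ if it lies in the cone
$$C_y=\{a\in E_k: y_i\langle a,x_i\rangle\ge0\text{ for all }i\}.$$
The labelling is *separable* if $C_y\neq\{0\}$. Let $S$ consist of the unit vectors of $E_k$ orthogonal to $k-1$ of the points. Up to normalization, this is the candidate set mentioned above, and
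$$|S|=2\binom n{k-1}.$$
The cone $C_y$ contains no line, and its extreme rays are spanned by the elements of $S\cap C_y$. We denote their number by $\nu(y)$. Thus $y$ is separable if and only if $\nu(y)\ge1$.

## 3. Incomplete sets of candidates

By Schläfli's formula (see Cover, 1965), the number of separable labellings is
$$Q=2\sum_{i=0}^{k-1}\binom{n-1}{i}=2\left[\binom n{k-1}+\binom n{k-3}+\cdots\right].$$
If $n\ge4k$, each term in the bracket is at most $1/9$ of the preceding one, so
$$|S|\le Q\le\tfrac98|S|.\tag{1}$$

For $0\le\delta<1$, let $N_\delta$ be the smallest size of a set $L\subset E_k\setminus\{0\}$ such that all but at most $\delta Q$ separable labellings are separated by some vector of $L$. The set $L$ may depend on the points in any way, and it need not be a part of $S$. The theorem of Kazakevičiūtė and Olivo gives $N_0\le|S|$.

**Remark 1.** If $\theta_0=0$, then given the covariates and the event of separation, all $Q$ separable labellings are equally likely. In that case $\delta$ bounds the conditional probability that $L$ fails to reveal the separation.

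## 4. Number of candidates that separate a labelling

Each element of $S$ separates $2^{k-1}$ labellings, so by (1) the mean of $\nu$ over the separable labellings is of order $2^k$. The next theorem bounds its lower tail.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $k\ge3$, $n\ge4k$ and $M\ge k$. For any $n$ points in general position in $E_k$, the number of separable labellings with $\nu(y)\le M$ is at most*
$$\frac{|S|}{k}\exp\left(C\sqrt{\log M\,\log\log M}\right).$$

**Remark 2.** For $M=k^A$ with fixed $A\ge1$, this is a proportion $k^{-1+o(1)}$ of the separable labellings. The exponent is optimal: in the example of Appendix A.4, at least $3|S|/(4k)$ separable labellings have $\nu(y)\le k$.

**Corollary 1.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1$, let $k$ be large enough in terms of $\varepsilon$, and put $\delta=k^{-1+\varepsilon}$. For any $n\ge4k$ points in general position in $E_k$,*
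$$N_\delta\le|S|\exp\left(-\frac{c\,\varepsilon^2(\log k)^2}{\log\log k}\right).$$

The proof draws the candidates from $S$ independently and uniformly, so the reduction needs no knowledge of the configuration.

## 5. Limits of the reduction

**Theorem 2.** *Let $k\ge3$, $n\ge4k$, $0\le\delta<1/3$ and $m=\lfloor3\delta k\rfloor+1$. There are $n$ points in general position in $E_k$ for which*
$$N_\delta\ \ge\ \frac{3m}{8k}\,|S|\left(\sum_{l=0}^{m-1}\binom kl\right)^{-1}.$$

The sum is at most $mk^{m-1}$ and at most $(\mathrm ek/m)^m$. This gives the following.

**Corollary 2.1.** *Let $k\to\infty$ and $n\ge4k$, and take the points of Theorem 2.*

1. *If $\delta\le b/k$ with fixed $b$, then $N_\delta\ge\frac38|S|k^{-3b-1}$.*
2. *If $\delta\to0$, then $N_\delta\ge|S|\mathrm e^{-o(k)}$.*

For example, take $k=\lfloor\sqrt n\rfloor$ and $\delta=k^{-\alpha}$ with fixed $\alpha>0$. The largest value of $N_\delta/|S|$ over configurations in general position decreases faster than every power of $k$ if and only if $\alpha<1$.

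## 6. Discussion

The obstacle to a superpolynomial reduction of $S$ is a small family of labellings. In the worst case their proportion is $k^{-1+o(1)}$, and once they may be missed, random subsampling succeeds on every configuration.

The results locate this transition, but they do not determine the size of the saving beyond it. For $\delta=k^{-\alpha}$ with $0<\alpha<1$, we only show that the worst-case value of $\log(|S|/N_\delta)$ lies between the orders $(\log k)^2/\log\log k$ and $k^{1-\alpha}\log k$. Also, all separable labellings are given equal weight. We make no claim about the unequal weights that arise when $\theta_0\neq0$.

## Appendix A. Proofs

### A.1. A counting inequality

Consider an arrangement of at least $d$ affine hyperplanes in $\mathbb R^d$. Assume that it is *simple*: any $d$ hyperplanes meet in exactly one point, and no $d+1$ have a common point. Let $V$ be the number of vertices. Faces are closed, and $d$-faces are called cells.

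For a $j$-face $F$, let $H(F)$ be the set of the $d-j$ hyperplanes containing it, and let $f_0(F)$ be its number of vertices. Near a vertex $u$, the arrangement is affinely equivalent to that of the coordinate hyperplanes. In particular, the facets of $F$ through its vertex $u$ are the $j$ sets $F\cap h$ with $h\in H(u)\setminus H(F)$. Choosing the descending direction on each relevant line through $u$ gives the following standard fact (compare Matoušek, 2002, Chapter 6).

**(U)** *Let $u$ be a vertex, let $I\subset H(u)$, and let $\psi$ be an affine function that is nonconstant on each line of the arrangement through $u$. There is exactly one face $F\ni u$ with $H(F)=I$ on which $\psi$ is maximal at $u$.*

Fix a linear function that is nonconstant on every line of the arrangement. For a bounded face $F$, let $\operatorname{top}F$ be the vertex at which this function is maximal. By (U),
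$$\text{there are at most }V\binom dj\text{ bounded }j\text{-faces}.\tag{2}$$
Call a facet of $F$ *lower* if it does not contain $\operatorname{top}F$, and let $t(F)$ be the number of lower facets. Define the distance between vertices $u,u'$ as $|H(u)\setminus H(u')|$. This is a metric, and *diameter* will refer to it.

**Lemma A.1.** *Let $2\le j\le d$. Let $\mathcal A$ be a set of bounded $j$-faces of diameter at most $r$, and let $\mathcal B$ be a set of bounded $(j-1)$-faces that includes all their facets. Then*
$$j^2|\mathcal A|\le(j-1)(d-j+1)|\mathcal B|+r\sum_{F\in\mathcal A}t(F).$$

**Proof.** Let $F$ be a bounded face and let $g\notin H(F)$ be a hyperplane of the arrangement. The Euclidean distance from $g$ is affine on $F$ and has a positive maximum. By simplicity, each line of the arrangement not contained in $g$ crosses $g$. So the maximum cannot be attained along an edge. It is attained at a single vertex, which we denote by $\operatorname{far}(F,g)$.

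Consider the triples $(F,g,h)$ with
$$F\in\mathcal A,\qquad g\in H(\operatorname{top}F)\setminus H(F),\qquad h\in H(\operatorname{far}(F,g))\setminus H(F).$$
There are $j^2|\mathcal A|$ of them. In each, $h\ne g$ and $G=F\cap h$ belongs to $\mathcal B$. Call the triple *good* if $g\in H(\operatorname{top}G)$.

We claim that $(G,g,h)$ determines $F$. First, $H(F)=H(G)\setminus\{h\}$. Next, the vertex $u=\operatorname{far}(F,g)$ lies in $G$, so $u=\operatorname{far}(G,g)$. Let $\psi$ be the signed distance from $g$ that is positive at $u$. It is nonconstant on the lines through $u$, since $u\notin g$, and its maximum on $F$ is at $u$. Now (U) determines $F$.

For a given $G$ there are $d-j+1$ choices of $h\in H(G)$. In a good triple, there are at most $j-1$ choices of $g$, as $g\in H(\operatorname{top}G)\setminus H(G)$. Hence at most $(j-1)(d-j+1)|\mathcal B|$ triples are good.

In any other triple, $g\in H(\operatorname{top}F)\setminus H(\operatorname{top}G)$. Then the two top vertices differ, so $G$ is a lower facet of $F$. Given $F$ and $G$, the hyperplane $h$ is determined and there are at most $r$ choices of $g$. This gives the last term. ∎

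### A.2. Bounded cells with few vertices

**Proposition A.2.** *There is an absolute constant $C_0>0$ with the following property. Let $d\ge2$, $M\ge d+1$ and $B=\exp(C_0\sqrt{\log M\log\log M})$. In a simple arrangement in $\mathbb R^d$, at most $BV/(d+1)$ bounded cells have at most $M$ vertices.*

**Proof.** Put
$$q=\lceil\log_2M\rceil,\qquad r=2q,\qquad K=\left\lceil\exp\sqrt{\log M\log\log M}\right\rceil.$$
For an integer $\rho\ge0$, let $\mathcal A_j(\rho)$ be the set of bounded $j$-faces with diameter at most $r$ and fewer than $K^\rho$ vertices. Let $n_j(\rho)$ be its size. Then $n_j(0)=0$, and every facet of a member of $\mathcal A_j(\rho)$ lies in $\mathcal A_{j-1}(\rho)$.

*Step 1: a recursion.* Let $2\le j\le d$, $\rho\ge1$ and $F\in\mathcal A_j(\rho)$. A vertex $u$ of $F$ lies on $|H(u)\setminus H(\operatorname{top}F)|\le r$ lower facets. Therefore at most $rK$ lower facets have at least $f_0(F)/K$ vertices. The other lower facets belong to $\mathcal A_{j-1}(\rho-1)$. Each $(j-1)$-face is a facet of at most $2(d-j+1)$ faces, so
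$$\sum_{F\in\mathcal A_j(\rho)}t(F)\le rK\,n_j(\rho)+2(d-j+1)\,n_{j-1}(\rho-1).$$
Lemma A.1 now gives
$$(j^2-r^2K)\,n_j(\rho)\le(d-j+1)\bigl[(j-1)\,n_{j-1}(\rho)+2r\,n_{j-1}(\rho-1)\bigr].$$
Define
$$a_j(\rho)=\frac{j\,n_j(\rho)}{V\binom dj},$$
which is at most $j$ by (2). Dividing the last inequality by $jV\binom dj=(d-j+1)V\binom d{j-1}$, we obtain
$$\left(1-\frac{r^2K}{j^2}\right)a_j(\rho)\le a_{j-1}(\rho)+\frac{2r}{j-1}\,a_{j-1}(\rho-1).\tag{3}$$

*Step 2: solving the recursion.* Put
$$z=\frac1{2r\log M}<1,\qquad j_0=2r^2K,\qquad A_j=\sup_{\rho\ge0}z^\rho a_j(\rho)\le j.$$
For $j>j_0$, use (3) and the inequality $(1-x)^{-1}\le\mathrm e^{2x}$, valid for $0\le x\le1/2$. This yields
$$A_j\le A_{j-1}\exp\left(\frac{j_0}{j^2}+\frac1{(j-1)\log M}\right).$$
We have $\sum_{j>j_0}j_0/j^2\le1$ and $\sum_{j_0<j\le d}1/(j-1)\le\log d\le\log M$. Also $A_j\le j_0$ for $j\le j_0$. Hence $A_j\le\mathrm e^2j_0$ for all $1\le j\le d$, that is,
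$$n_j(\rho)\le\frac{\mathrm e^2j_0z^{-\rho}}{j}\,V\binom dj.\tag{4}$$

*Step 3: from cells to faces of small diameter.* Take
$$j=\lfloor d/2\rfloor\ge(d+1)/4,\qquad\rho=\lfloor\log M/\log K\rfloor+1,$$
so that $K^\rho>M$. Let $F$ be a bounded cell with at most $M$ vertices, and let $v=\operatorname{top}F$. Choose a $j$-subset $I$ of $H(v)$ uniformly at random. Let $G$ be the $j$-face of $F$ with $H(G)=H(v)\setminus I$.

A vertex $u$ of $F$ lies in $G$ if and only if $H(v)\setminus H(u)\subset I$. If $u$ is at distance $s$ from $v$, this has probability at most $(j/d)^s\le2^{-s}$. So $G$ contains a vertex at distance more than $q$ from $v$ with probability at most $M2^{-q-1}\le1/2$. When it contains no such vertex, $G\in\mathcal A_j(\rho)$.

Thus $F$ has at least $\frac12\binom dj$ faces in $\mathcal A_j(\rho)$ that contain $v$. Each of them determines $v$, its top vertex, and hence determines $F$ by (U). By (4), the number of such cells $F$ is at most
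$$\frac{2n_j(\rho)}{\binom dj}\le16\mathrm e^2r^2K\,(2r\log M)^\rho\,\frac V{d+1}.$$
Uniformly in $M\ge3$, we have $\log(2r\log M)=O(\log\log M)$ and $\rho\le1+\sqrt{\log M/\log\log M}$. So the logarithm of the factor multiplying $V/(d+1)$ is $O(\sqrt{\log M\log\log M})$. ∎

### A.3. Proofs of Theorem 1 and Corollary 1.1

**Proof of Theorem 1.** Fix $M\ge3$, and let $B\ge1$ be as in Proposition A.2. Let $b(n,k)$ be the largest number of separable labellings with $\nu(y)\le M$, over all configurations in general position. We prove by induction on $k$ that
$$b(n,k)\le\frac{4B}k\binom n{k-1}\qquad(2\le k\le M,\ n\ge4k).\tag{5}$$
For $k=2$ this holds because $Q=2n$. For $k\ge3$, split the labellings counted by $b(n,k)$ into two classes.

In the first class, $C_y\cap x_n^\perp=\{0\}$. On each of the two affine spaces $\langle a,x_n\rangle=\pm1$, the hyperplanes $x_1^\perp,\dots,x_{n-1}^\perp$ induce a simple arrangement of dimension $k-1$ with $\binom{n-1}{k-1}$ vertices. The section of $C_y$ by $\langle a,x_n\rangle=y_n$ is a bounded cell with $\nu(y)$ vertices, and it determines $y$. By Proposition A.2, this class has at most $\frac{2B}{k}\binom{n-1}{k-1}$ members.

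In the second class, $C_y\cap x_n^\perp$ is a nonzero face of $C_y$, so it has at most $M$ extreme rays. It is the cone of the labelling $(y_1,\dots,y_{n-1})$ of the projections of $x_1,\dots,x_{n-1}$ on $x_n^\perp$. These projections are in general position in dimension $k-1$. Allowing for the two values of $y_n$, the size of this class is at most
$$2b(n-1,k-1)\le\frac{8B}{k-1}\binom{n-1}{k-2}=\frac{8B}n\binom n{k-1}\le\frac{2B}k\binom n{k-1}.$$
Adding the two bounds proves (5). Its right side is $2B|S|/k$, and the factor $2$ is absorbed by enlarging the constant. ∎

**Proof of Corollary 1.1.** Define $M$ by
$$\log M=\frac{\varepsilon^2(\log k)^2}{8C^2\log\log k}.$$
Since $|S|\ge4^{k-1}$, for large $k$ we have $k\le M\le|S|$ and $\log\log M\le2\log\log k$. By Theorem 1 and (1), the number of separable labellings with $\nu(y)\le M$ is then at most
$$|S|k^{-1+\varepsilon/2}\le\delta Q/2.$$

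Draw $N=\lceil|S|\log(2k)/M\rceil$ elements of $S$ independently and uniformly. A labelling with $\nu(y)>M$ is missed with probability at most
$$\exp(-NM/|S|)\le1/(2k)\le\delta/2.$$
So the expected number of missed separable labellings is at most $\delta Q$. Therefore $N_\delta\le N$, and $N\le|S|/\sqrt M$ for large $k$. This is the claim with $c=1/(16C^2)$. ∎

### A.4. Proof of Theorem 2

The points will be equally spaced on a curve on which $k$ distinct points are dependent exactly when their parameters have a prescribed sum. This idea underlies the planar example of Füredi and Palásti (1984), and Lin and Swanepoel (2020) studied such curves in all dimensions. The sum is chosen by averaging, as in Graham and Sloane (1980).

*Step 1: the points.* Let $W$ be the $(k+1)$-dimensional space of real homogeneous polynomials of degree $k$ in $\cos(\pi t/n)$ and $\sin(\pi t/n)$. Every $\varphi\in W$ satisfies $\varphi(t+n)=(-1)^k\varphi(t)$. If $\varphi\ne0$ has $k$ zeros $t_1,\dots,t_k$ that are distinct modulo $n$, then
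$$\varphi(t)=\gamma\prod_{l=1}^k\sin\frac{\pi(t-t_l)}n,\qquad\gamma\ne0.\tag{6}$$
Let $\lambda(\varphi)$ be $(2\mathrm i)^k$ times the coefficient of $\mathrm e^{\mathrm i\pi kt/n}$ in $\varphi$. For any product of the form (6),
$$\lambda(\varphi)=\gamma\exp\Bigl(-\mathrm i\pi\sum_lt_l/n\Bigr).$$
In particular, the real-linear map $\lambda:W\to\mathbb C$ is onto.

For $s\in\{\frac12,\frac32,\dots,n-\frac12\}$, let $W_s$ consist of those $\varphi$ for which $\lambda(\varphi)\mathrm e^{\mathrm i\pi s/n}$ is real. Then $\dim W_s=k$, and a product (6) lies in $W_s$ if and only if
$$t_1+\dots+t_k\equiv s\pmod n.\tag{7}$$
Identify $W_s$ linearly with $E_k$, and define $x_i$ by $\langle\varphi,x_i\rangle=\varphi(i)$ for $i=1,\dots,n$. Since $s$ is not an integer, (7) shows that no nonzero $\varphi\in W_s$ vanishes at $k$ of these integers. So the points are in general position.

*Step 2: a family of labellings.* For a $k$-subset $T$ of $\{1,\dots,n\}$, let $\ell(T)\in(0,n)$ be the half-integer congruent to $s-\sum_{i\in T}i$ modulo $n$. Note that $m\le k$. For each $T$, exactly $m$ of the $n$ values of $s$ give $\ell(T)<m$. We can therefore fix $s$ so that at least $\frac mn\binom nk$ sets satisfy $\ell(T)<m$.

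For each such $T$, let $\varphi_T$ be the product (6) with $\gamma=1$ and zeros $i+\ell(T)/k$, $i\in T$. It lies in $W_s$ and does not vanish at any integer. Let $y_T$ be its vector of signs at $1,\dots,n$.

The set $T$ consists of those $i$ for which $\varphi_T$ changes sign between $i$ and $i+1$. As $\varphi_T(n+1)=(-1)^k\varphi_T(1)$, the set $T$ can be read off from either of $\pm y_T$. So the labellings $\pm y_T$ are distinct and separable. Their number is at least
$$\frac{2m}n\binom nk=\frac{m(n-k+1)}{kn}|S|\ge\frac{3m}{4k}|S|.\tag{8}$$

*Step 3: one vector separates few of them.* Suppose that $\varphi\in W_s\setminus\{0\}$ separates $\sigma y_T$, where $\sigma=\pm1$. For $\eta>0$, the function $\varphi+\eta\sigma\varphi_T$ has exactly the signs $\sigma y_T$. It therefore has a zero $i+\tau_i$ with $0<\tau_i<1$ for every $i\in T$. By (7) and $k<n$, the $\tau_i$ sum to $\ell(T)$.

Let $\eta\to0$ along a sequence on which the $\tau_i$ and the factor $\gamma$ converge. This is possible because $|\gamma|=|\lambda(\varphi+\eta\sigma\varphi_T)|$ is bounded. We find that $\varphi$ has the form (6), with zeros
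$$i+\tau_i\quad(i\in T),\qquad0\le\tau_i\le1,\qquad\sum_{i\in T}\tau_i=\ell(T)<m.\tag{9}$$

The function $\varphi$ determines its $k$ zeros modulo $n$, with multiplicities. To recover $T$, it suffices to know which zeros have $\tau_i=1$, because for the others $i$ is the integer part of the zero. By (9), at most $m-1$ zeros have $\tau_i=1$. Moreover, $\varphi$ cannot separate both $y_T$ and $-y_T$. Hence $\varphi$ separates at most $\sum_{l<m}\binom kl$ labellings of the family.

By (1), the number of labellings that may be missed is
$$\delta Q\le\tfrac98\delta|S|\le\frac{3m}{8k}|S|.$$
By (8), at least $\frac{3m}{8k}|S|$ labellings of the family must be separated. Dividing by $\sum_{l<m}\binom kl$ proves the theorem. ∎

To verify Remark 2, take $m=1$. An element of $S$ has $k-1$ integer zeros, so (9) forces one $\tau_i$ to equal $1/2$ and the others to vanish. Thus each labelling counted in (8) has $\nu(y)\le k$.
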